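\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand\e{\epsilon}
\newcommand\lam{\lambda}
\newcommand\mN{\mathcal{N}}
\newcommand\mK{\mathcal{K}}
\newcommand\mL{\mathcal{L}}
\def\t{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\sw}{sw}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\bg}{big}

\title{Which Graphs and Signs Make Sparse Regression Tractable?\\
A Dichotomy for Gaussian Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based regression methods use two features of the precision matrix of the predictors: its support and its signs. We determine when these features suffice to make sparse regression tractable, with no condition on eigenvalues. Each edge of a graph is declared either attractive (nonnegative partial correlation) or free, and we associate with this pattern a number called its signed width. If the width is bounded, a stepwise procedure attains the minimax prediction rate in polynomial time, and selects the true model under an identifiability condition. It neither knows nor estimates the graph or the signs. If the width is large, then Gaussian designs of large dimension with arbitrary covariance occur, to any accuracy, as marginals of models with that pattern. Consequently, every minor-closed family of patterns is either tractable or as hard as sparse regression with an arbitrary known covariance. There is a single obstruction: the attractive square lattice with free signs along one side.
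\end{abstract}

\section{Introduction}
With $p$ Gaussian predictors, $q$ nonzero coefficients and $n$ observations, best subset selection has prediction error of order $\sigma^2q\log p/n$ whatever the covariance matrix. The Lasso \citep{tib96} is far cheaper to compute, but its guarantee at this rate needs a restricted eigenvalue condition \citep{brt09}, which strongly correlated predictors violate.

One response is to bring a graph on the predictors into the procedure. \citet{li08} and \citet{huang11} did so through Laplacian penalties. \citet{yang19} argued that the graph should record conditional dependence, and that positive and negative dependence should be treated differently. Their estimator, SLS-GLE, builds a signed Laplacian from an estimate of the precision matrix. Its error bound, however, still assumes restricted eigenvalues. The question behind their proposal therefore remains: which graphs, with which signs, can replace that assumption?

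The closest results concern the graph and the signs separately. \citet{kkmr21} showed that a preconditioned Lasso succeeds when the graph is known and has small treewidth, and that every graph of large treewidth carries a design on which all preconditioned Lassos fail. Their classification ignores signs, and its negative half concerns one family of algorithms. \citet{kkmm20} allowed arbitrary graphs, but required the joint law of the predictors and the response to be attractive or walk-summable, which restricts the regression coefficients.

We answer the question for all models in which some partial correlations are required to be zero, some are required to be nonnegative, and the others are unrestricted. Our results are these.
\begin{itemize}
\item[(1)] We define the signed width of such a pattern. When it is bounded, one polynomial-time procedure attains the rate of best subset selection for all sparse coefficients and all condition numbers, without being given the pattern.
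\item[(2)] We show that the only obstruction to bounded width is a square lattice whose edges are attractive except along one side.
\item[(3)] We show that this lattice is universal: any covariance matrix can be approximated by the covariance of some of its boundary variables. Attractive designs are tractable, and so are designs on a path with arbitrary signs, but attaching such a path to an attractive planar graph gives the full difficulty of the general problem.
\item[(4)] These facts give a dichotomy for minor-closed families. Its negative half is a reduction and applies to every algorithm.
\end{itemize}

Section 2 defines the width and the procedure. Section 3 relates them to earlier methods, Section 4 states the theorems, and Section 5 discusses their limits. All proofs are in the Appendix.

\section{Method}
We observe
\[y=X\beta+\e,\]
where the $n$ rows of $X$ are independent copies of $x\sim\mN_p(0,\Sigma)$, and $\e\sim\mN_n(0,\sigma^2I)$ is independent of $X$. The support $S$ of $\beta$ has $q\geqslant1$ elements, $p\geqslant 2$ and $\sigma>0$. We write $\Theta=(\theta_{ij})=\Sigma^{-1}$ and $\|v\|_\Sigma^2=v^\t\Sigma v$. The prediction error of $\hat\beta$ is $\|\hat\beta-\beta\|_\Sigma^2$.

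A \emph{pattern} $H=(G,F)$ consists of a graph $G$ on $V=\{1,\ldots,p\}$ and a set $F$ of its edges. The edges in $F$ are \emph{free} and the others are \emph{attractive}. Let $\mK(H)$ be the set of positive definite matrices $\Theta$ such that $\theta_{ij}=0$ for distinct nonadjacent $i,j$, and $\theta_{ij}\leqslant0$ for every attractive edge $ij$.

Recall that a tree decomposition of $G$ assigns a bag $B_\alpha\subseteq V$ to each node $\alpha$ of a tree, so that every edge lies in a bag and the nodes whose bags contain a given vertex form a nonempty subtree. The intersection of two adjacent bags is called an \emph{adhesion}. It separates in $G$ the vertices on its two sides.

\begin{defn}\label{def width}
The \emph{signed width} $\sw(H)$ is the least $t$ for which $G$ has a tree decomposition whose bags can be partitioned as $B_\alpha=A_\alpha\cup C_\alpha$ with
\begin{itemize}
\item[(i)] $|A_\alpha|\leqslant t$;
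\item[(ii)] no free edge having both ends in $C_\alpha$;
\item[(iii)] $|C_\alpha\cap B_{\alpha'}|\leqslant1$ for every neighbour $\alpha'$ of $\alpha$.
\end{itemize}
\end{defn}

The \emph{cores} $C_\alpha$ may be arbitrarily large, while every adhesion has at most $t+1$ vertices. A pattern without free edges has width zero, and the width never exceeds the treewidth of $G$. The definition is adapted from the bipartite treewidth of \citet{jaffke23}, with free edges in the role of odd cycles.

Let $\Pi_T$ be the projection onto the span of the columns of $X$ indexed by $T$, and put
\[\RSS(T)=\|y-\Pi_Ty\|_2^2,\qquad \Phi_\lam(T)=\RSS(T)+\lam|T|.\]
Given $t$, set $r=2t+2$. A \emph{move} adds at most $r$ variables to $T$ and removes at most $2r$. We call $T$ \emph{$\lam$-stable} if no move lowers $\Phi_\lam$ by $\lam/2$ or more.

\begin{center}
\textbf{Stepwise Exchange Regression}
\end{center}
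\begin{description}
\item Step 1 (Initialization). Given $t$ and $\lam_0>0$, set $T=\emptyset$ and $\lam=2^j\lam_0$, where $j\geqslant0$ is the least integer with $2^j\lam_0\geqslant\|y\|_2^2$.
\item Step 2 (Exchange). While some move lowers $\Phi_\lam(T)$ by at least $\lam/2$, make such a move.
\item Step 3 (Update). If $\lam>\lam_0$, halve $\lam$ and return to Step 2. Otherwise output $\hat S=T$ and the least squares fit $\hat\beta$ on $\hat S$.
\end{description}

\section{Comparisons with other Methods}
\subsection{Comparison with Laplacian Shrinkage}
SLS-GLE minimizes
\begin{equation}\label{eq sls}
\tfrac12\|y-Xb\|_2^2+\lam_1\|b\|_1+\frac{\lam_2}{2}\sum_{i<j}|\theta_{ij}|\big(b_i-\mathrm{sign}(\theta_{ij})b_j\big)^2,
\end{equation}
with $\Theta$ replaced by an estimate. Even with the true $\Theta$, it can fail on a pattern of width zero. Two nearly equal predictors are a known obstacle for the Lasso \citep{kkmr21}, and the Laplacian term does not remove it.

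\begin{prop}\label{prop sls}
Fix $a>0$ and $p\geqslant n+2$. Let the predictors be standard normal and independent, except that $x_1$ and $x_2$ have correlation $1-\eta$. Let $\beta=a(2\eta)^{-1/2}(1,-1,0,\ldots,0)^\t$. As $\eta\to0$, every minimizer of \eqref{eq sls} has prediction error at least $a^2-o_P(1)$, uniformly over $\lam_1>0$ and $\lam_2\geqslant0$.
\end{prop}

\subsection{Comparison with Preconditioning and Greedy Selection}
When all edges are free, Theorem~\ref{thm pred} below covers the bounded-treewidth designs of \citet{kkmr21} without requiring the graph. The price is a running time of $p^{O(t)}$, whereas their exponent does not depend on $t$. When no edge is free, the theorem covers all attractive designs. Unlike the results of \citet{kkmm20}, it places no condition on $\beta$ other than sparsity. Between these two cases lie patterns with unbounded treewidth and arbitrarily many free edges, whose models need not be walk-summable. The methods of \citet{kkmr23,kkmr24} address a different structure, namely few outlying eigenvalues or few latent factors.

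Our procedure is a forward-backward method in the tradition of \citet{zhang11}. The idea of analysing bounded exchanges through separators comes from geometric approximation algorithms \citep{mustafa10}.

\section{Theoretical Results}
We use the following conditions. The constant $C$ is specified in Theorem~\ref{thm pred}.

\begin{assumption}\label{as width}
$\Theta\in\mK(H)$ for some pattern $H$ with $\sw(H)\leqslant t$, and $n\geqslant C(t+1)q\log p$.
\end{assumption}

\begin{assumption}\label{as margin}
For every $T$ with $S\not\subseteq T$ and $|T\setminus S|\leqslant C(t+1)|S\setminus T|$,
\[\Var(\beta^\t x\mid x_T)\geqslant C(t+1)\,\sigma^2|S\setminus T|\,\frac{\log p}{n}.\]
\end{assumption}

Assumption~\ref{as width} does not restrict the eigenvalues of $\Theta$, the degrees, or the strengths of the edges. Assumption~\ref{as margin} is needed only for selection. It is a population version of the identifiability margin that \citet{guo20} use for best subset selection.

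\begin{thm}\label{thm pred}
There are absolute constants $K$ and $C$ with the following property. Suppose Assumption~\ref{as width} holds and $\lam_0=K\sigma^2\log p$. Then, with probability at least $1-1/p$,
\[\|\hat\beta-\beta\|_\Sigma^2\leqslant C(t+1)\frac{\sigma^2q\log p}{n},\qquad |\hat S|\leqslant C(t+1)q,\]
and the procedure makes at most $C(t+1)q\log(2+\|y\|_2^2/\lam_0)$ moves. Each search for a move needs at most $(p+1)^{6t+6}$ least squares fits.
\end{thm}

\begin{thm}\label{thm sel}
If in addition Assumption~\ref{as margin} holds, then $P(\hat S=S)\geqslant1-1/p$.
\end{thm}

Every $\mK(H)$ contains the identity, for which the minimax risk is at least of order $\sigma^2q\log(p/q)/n$ \citep{verzelen12}. The rate in Theorem~\ref{thm pred} is therefore optimal for fixed $t$ and $q\leqslant p^{1-c}$ with $c>0$ fixed. Both theorems also hold after any rescaling or sign changes of the predictors, since these do not affect $\RSS$.

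We turn to the converse. A \emph{minor} of a pattern is obtained by deleting vertices or edges, declaring free edges attractive, and contracting edges. Parallel edges are merged, and the merged edge is free if one of them was. The \emph{boundary lattice} $\mL_g$ is the $g\times g$ grid in which exactly the $g-1$ edges of the top row are free.

\begin{thm}\label{thm obs}
For every $g\geqslant2$ there is a number $t(g)$ such that every pattern of signed width greater than $t(g)$ has $\mL_g$ as a minor. Conversely, $\sw(\mL_g)>g/2-1$.
\end{thm}

\begin{thm}\label{thm univ}
Let $m\geqslant2$, and let $H$ have $\mL_{m^3}$ as a minor. Then there is a set $U$ of $m$ vertices such that $\{(\Theta^{-1})_{UU}:\Theta\in\mK(H)\}$ is dense in the set of all positive definite $m\times m$ matrices.
\end{thm}

Together these results give the classification.

\begin{thm}[Dichotomy]\label{thm dich}
Let $\mathcal H$ be a family of patterns closed under taking minors. Exactly one of the following holds.
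\begin{itemize}
\item[(a)] The signed width is bounded on $\mathcal H$. Then a single polynomial-time procedure has the guarantees of Theorems~\ref{thm pred} and~\ref{thm sel} for all $H\in\mathcal H$ and all $\Theta\in\mK(H)$.
\item[(b)] $\mathcal H$ contains every boundary lattice. Then regression with an arbitrary Gaussian design in dimension $m$ reduces to regression on the pattern $\mL_{m^3}\in\mathcal H$, which has $p=m^6$ vertices.
\end{itemize}
The reduction in (b) has the following meaning. Let $\delta>0$, and suppose that an estimator using $n$ observations has prediction error at most $\rho$ with probability at least $1-\delta$, for all $\Theta\in\mK(\mL_{m^3})$ and all $q$-sparse $\beta$. Then, for every positive definite $m\times m$ matrix $\Sigma_0$, there is an estimator for the design $\mN_m(0,\Sigma_0)$ that uses $n$ observations and has error at most $2\rho$ with probability at least $1-2\delta$, for all $q$-sparse coefficients. It makes one call to the first estimator and $O(np^2)$ further arithmetic operations and Gaussian draws, using stored matrices that depend only on $\Sigma_0$, $n$ and $\delta$.
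\end{thm}

In case (b), a polynomial-time method needing $\mathrm{poly}(q,\log p)$ observations on $\mathcal H$ would give such a method for every Gaussian design, after preprocessing of its covariance. No method of this kind is known; see \citet{kkmr23}, and \citet{gupte24} for evidence of hardness from lattice problems.

\section{Conclusions and Discussion}
Conditional dependence and its sign can replace the restricted eigenvalue condition, and signed width describes when they do. Large, highly connected attractive parts of the graph cause no difficulty. The difficulty arises when many free edges are jointly well connected to one such part. In the tractable case, the graph is needed for the proof but not for the computation.

The results have three limits. First, case (b) is a reduction in exact arithmetic with preprocessing, and not an unconditional lower bound. The matrices it constructs may be very ill-conditioned. Second, the running time in case (a) is $p^{O(t)}$, the tuning uses $\sigma$, and the constants are not optimized. Third, patterns in which some edges are \emph{required} to have nonpositive partial correlation are not fully classified. Theorem~\ref{thm pred} applies to them by regarding those edges as free, but the converse uses both signs on a free edge. A natural open case is a cylindrical lattice with one seam of negative edges.

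\appendix
\section*{Appendix}

We write $P_U$ for the projection onto the vectors supported on $U$ that is orthogonal for $\langle u,v\rangle_\Sigma=u^\t\Sigma v$. The set of vertices outside $D$ with a neighbour in $D$ is $N(D)$. We use three standard facts.
\begin{itemize}
\item Given $x_{N(D)}$, the vector $x_D$ is independent of all remaining variables.
\item Conditioning on $x_T$ deletes the rows and columns $T$ of $\Theta$. This does not increase the signed width, so Lemmas~\ref{lem add} and~\ref{lem del} also apply to conditional laws.
\item Call a positive definite matrix with nonpositive off-diagonal entries an M-matrix. Its inverse is entrywise nonnegative and its Schur complements are M-matrices.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop sls}]
Almost surely there is a unique $b^\circ$ supported on $\{3,\ldots,n+2\}$ with $Xb^\circ=y$. Its law does not depend on $\eta$. The value of \eqref{eq sls} at $b^\circ$ is $\lam_1\|b^\circ\|_1$, so every minimizer $b$ satisfies $\|b\|_1\leqslant\|b^\circ\|_1$. The variable $(x_1-x_2)/\sqrt{2\eta}$ has unit variance, and its covariance with $(\beta-b)^\t x$ is $a-(b_1-b_2)\sqrt{\eta/2}$. Hence $\|b-\beta\|_\Sigma\geqslant a-\|b^\circ\|_1\sqrt{\eta/2}$.
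\end{proof}

\subsection*{Patterns of bounded width}
Fix $\Theta\in\mK(H)$ and a rooted decomposition as in Definition~\ref{def width}. At a node $\alpha$ we partition $V\setminus A_\alpha$ into \emph{units}. Each vertex of $C_\alpha$ is a unit. For each branch of the tree at $\alpha$, the vertices that occur in its bags but not in $B_\alpha$ form a \emph{branch unit}. No edge joins two branch units, and each has at most one neighbour in $C_\alpha$.

\begin{lem}\label{lem unit}
For $U\subseteq V\setminus A_\alpha$, the precision matrix of $x_U$ given $x_{A_\alpha}$ is a sum of matrices $ww^\t$, where each $w$ is supported on at most two units.
\end{lem}

\begin{proof}
If $M$ is an M-matrix, then $d=M^{-1}\mathbf 1$ is positive and
\begin{equation}\label{eq fw}
M=\sum_{i<j}|M_{ij}|d_id_j\Big(\frac{e_i}{d_i}-\frac{e_j}{d_j}\Big)\Big(\frac{e_i}{d_i}-\frac{e_j}{d_j}\Big)^{\t}+\sum_i\frac{e_ie_i^\t}{d_i}.
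\end{equation}
This is the known fact that M-matrices have factor width at most two \citep{boman05}.

Work conditionally on $x_{A_\alpha}$. Integrating out a branch unit changes at most one diagonal entry of the precision matrix. So the precision matrix of $x_{C_\alpha}$ is an M-matrix.

Let $D$ be a branch unit, and let $E_D$ be the linear span of the variables $x_{U\cap D}$. If $D$ has no neighbour in $C_\alpha$, then $E_D$ is independent of everything outside $D$. Otherwise let $h$ be that neighbour. The subspace $E_D^0\subseteq E_D$ of variables uncorrelated with $x_h$ is independent of everything outside $D$, and has codimension at most one. If the codimension is one, its orthogonal complement in $E_D$ is spanned by a variable $z_D=x_h+\xi_D$, where $\xi_D$ has positive variance and is independent of everything outside $D$.

The joint precision matrix of $x_{C_\alpha}$ and the $z_D$ is an M-matrix, since each $z_D$ adds the term $(z_D-x_h)^2/\Var(\xi_D)$ to the quadratic form. Thus, after an invertible change of variables within each unit, the precision matrix of $x_U$ is the direct sum of an M-matrix and an identity matrix. Apply \eqref{eq fw} and change the variables back.
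\end{proof}

In the next two proofs we mark a set $M$ of nodes that is closed under lowest common ancestors. Taking this closure at most doubles the size of a set. Each marked node, except the highest, is joined to its nearest marked ancestor by a path. These $|M|-1$ \emph{connecting paths} are edge-disjoint, and every component of the tree minus $M$ has at most two marked neighbours.

\begin{lem}\label{lem add}
For all $\gamma\in\mathbb R^p$ and $U\subseteq V$,
\[\|P_U\gamma\|_\Sigma^2\leqslant9|U|\max_{|Q|\leqslant r}\|P_Q\gamma\|_\Sigma^2.\]
\end{lem}

\begin{proof}
Let $k=|U|\geqslant 1$. Assign each vertex of $U$ to a node whose bag contains it, and let $M$ be the closure of these nodes, so that $|M|\leqslant2k$. For the connecting path with lower end $\alpha$, let $D_\alpha^+$ and $D_\alpha^-$ be the adhesions of its highest and lowest edges. For $\alpha\in M$, let $U_\alpha$ consist of $A_\alpha$, the vertices assigned to $\alpha$, and the adhesions of the edges of connecting paths incident with $\alpha$. By (iii),
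\[\sum_{\alpha\in M}|U_\alpha\setminus A_\alpha|\leqslant k+2|M|\leqslant5k.\]

List the sets $U_\alpha$ with ancestors first, and insert $D_\alpha^+\cup D_\alpha^-$ just before $U_\alpha$. Each set $R$ after the first is separated from all earlier sets by a subset $D\subseteq R$ that is contained in an earlier set. Namely, $D=D_\alpha^+$ for $R=D_\alpha^+\cup D_\alpha^-$, and $D=D_\alpha^-$ for $R=U_\alpha$. By conditional independence, adjoining $R$ increases the projection onto the union of the listed sets by $P_R-P_D$. Therefore, in the order of self-adjoint operators,
\[P_U\preceq\sum_\alpha P_{D_\alpha^+\cup D_\alpha^-}+\sum_\alpha P_{A_\alpha}+\sum_\alpha(P_{U_\alpha}-P_{A_\alpha}).\]

Fix $\alpha$, and put $f_i=e_i-P_{A_\alpha}e_i$ for $i\in U_\alpha\setminus A_\alpha\subseteq C_\alpha$. The inverse $\Omega$ of the Gram matrix of the $f_i$ is the precision matrix in Lemma~\ref{lem unit}. So $\Omega=\sum ww^\t$, where each $w$ has at most two nonzero entries. With $f_w=\sum_iw_if_i$,
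\[P_{U_\alpha}-P_{A_\alpha}=\sum_{i,j}\Omega_{ij}f_i\langle f_j,\cdot\rangle_\Sigma=\sum_wf_w\langle f_w,\cdot\rangle_\Sigma\preceq\sum_w\|f_w\|_\Sigma^2\,P_{A_\alpha\cup\,\mathrm{supp}(w)}.\]
Taking traces in the equalities gives $\sum_w\|f_w\|_\Sigma^2=|U_\alpha\setminus A_\alpha|$, as in Foster's theorem for electrical networks. We have bounded $P_U$ by a nonnegative combination of projections $P_Q$ with $|Q|\leqslant r$, of total weight at most $2k+2k+5k$.
\end{proof}

The next lemma shows that a model with many superfluous variables admits many cheap exchanges.

\begin{lem}\label{lem del}
Let $S'$ and $T'$ be disjoint, and let $\Delta$ be supported on $S'\cup T'$. There are triples $(Q_i,J_i,v_i)$, $1\leqslant i\leqslant\nu$, such that $|Q_i|\leqslant r$, $J_i\subseteq T'\setminus Q_i$, $|J_i|\geqslant2r$, the vector $v_i$ is supported on $T'\cup Q_i$ and agrees with $\Delta$ on $J_i$, and
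\[\sum_{i=1}^\nu\|v_i\|_\Sigma^2\leqslant4\|\Delta\|_\Sigma^2,\qquad |T'|\leqslant304\,r\,(\nu+|S'|+1).\]
\end{lem}

\begin{proof}
Put $s=2r$ and $L=76s$. Assign every vertex to the highest node whose bag contains it. Moving up from the leaves, mark a node when at least $L$ uncounted vertices of $T'$ are assigned to its subtree, and then regard those vertices as counted. Also mark the nodes to which vertices of $S'$ are assigned. The closure $M$ of the marked set satisfies
\begin{equation}\label{eq M}
|M|\leqslant2|T'|/L+2|S'|.
\end{equation}
If $M$ is empty, then $|T'|<L$ and we take $\nu=0$. Assume that it is not.

\emph{Regions.} For a component $Z$ of the tree minus $M$, let $V_Z$ be the set of vertices that occur in a bag of $Z$ but in no marked bag. Then $|T'\cap V_Z|<L$. Call $Z$ a \emph{bridge} if it has two marked neighbours. There are fewer than $|M|$ bridges. If $Z$ has a single marked neighbour $\alpha$, we say that it \emph{hangs} at $\alpha$; then $V_Z$ is a branch unit at $\alpha$.

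For $\alpha\in M$, let $Y_\alpha$ be the set of vertices of $C_\alpha$ that lie in $S'$ or in the adhesion of an edge of a connecting path incident with $\alpha$. A vertex of $C_\alpha$ that belongs to a second marked bag lies in such an adhesion. Hence
\[\sum_\alpha|Y_\alpha|\leqslant2|M|+|S'|.\]
The set $Y=\bigcup_{\alpha\in M}(A_\alpha\cup Y_\alpha)$ contains $S'$, and $|Y\setminus S'|\leqslant(t+2)|M|\leqslant s|M|$. Its complement is partitioned into the sets $V_Z$ for bridges $Z$ and the sets
\[W_\alpha=(C_\alpha\setminus Y_\alpha)\cup\bigcup_{Z\text{ hangs at }\alpha}V_Z,\qquad\alpha\in M.\]
We have $N(W_\alpha)\subseteq A_\alpha\cup Y_\alpha$. For a bridge, $N(V_Z)$ lies in the union $Q_Z\subseteq Y$ of two adhesions. So these regions are independent given $x_Y$. Writing $T_\alpha=T'\cap W_\alpha$ and $T_Z=T'\cap V_Z$, we obtain
\begin{equation}\label{eq regions}
\sum_{\text{bridges }Z}\Var(\Delta_{T_Z}^\t x_{T_Z}\mid x_{Q_Z})+\sum_{\alpha\in M}\Var(\Delta_{T_\alpha}^\t x_{T_\alpha}\mid x_{A_\alpha\cup Y_\alpha})\leqslant\|\Delta\|_\Sigma^2.
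\end{equation}

It suffices to choose the pairs $(Q,J)$. For each pair we take the admissible $v$ of least norm. Its squared norm, which we call the \emph{cost}, is $\Var(\Delta_J^\t x_J\mid x_{(T'\setminus J)\cup Q})$. For each bridge with $|T_Z|\geqslant s$, choose $(Q_Z,T_Z)$. Its cost is at most the corresponding term of \eqref{eq regions}.

\emph{Pairs at a marked node.} Fix $\alpha\in M$, and split $T_\alpha$ according to the units at $\alpha$. A part with at least $s$ elements is a \emph{large group}. Merge the other parts into \emph{small groups} of size in $[s,2s)$, leaving at most one remainder group of size less than $s$.

Let $\Omega$ and $\Omega'$ be the precision matrices of $x_{T_\alpha}$ given $x_{A_\alpha}$ and given $x_{A_\alpha\cup Y_\alpha}$, respectively. They are a Schur complement and a principal submatrix of the precision matrix of $x_{T_\alpha\cup Y_\alpha}$ given $x_{A_\alpha}$. So $\Omega'-\Omega$ is positive semidefinite of rank at most $|Y_\alpha|$. Let $B$ be the block diagonal part of $\Omega'$ with respect to the groups. A matrix $ww^\t$ supported on two groups is at most twice its block diagonal part, so Lemma~\ref{lem unit} gives $\Omega'\preceq2B$. Thus the numbers $c_J=\Delta_J^\t(\Omega'_{JJ})^{-1}\Delta_J$ satisfy
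\begin{equation}\label{eq groups}
\sum_{\text{groups }J}c_J=\Delta_{T_\alpha}^\t B^{-1}\Delta_{T_\alpha}\leqslant2\Var(\Delta_{T_\alpha}^\t x_{T_\alpha}\mid x_{A_\alpha\cup Y_\alpha}).
\end{equation}

A large group has the form $J=T_Z$ with $Z$ hanging at $\alpha$. Pair it with the adhesion $Q$ between $Z$ and $\alpha$. For the variables in $V_Z$, conditioning on $x_Q$ is equivalent to conditioning on everything outside $V_Z$. So the cost is at most $c_J$.

For the small groups, consider $E=B^{-1/2}(\Omega'-\Omega)B^{-1/2}$. It satisfies $0\preceq E\preceq2I$ and has rank at most $|Y_\alpha|$. Therefore at most $4|Y_\alpha|$ groups have $\mathrm{tr}(E_{JJ})>1/2$. Discard the small groups among them. Every other small group has $\Omega_{JJ}\succeq\Omega'_{JJ}/2$. Pair it with $Q=A_\alpha$. The cost is at most $\Delta_J^\t(\Omega_{JJ})^{-1}\Delta_J\leqslant2c_J$. By \eqref{eq regions} and \eqref{eq groups}, the total cost of all chosen pairs is at most $4\|\Delta\|_\Sigma^2$.

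\emph{Counting.} Each chosen $J$ has at most $L$ elements. The other vertices of $T'$ lie in $Y$, in a bridge with $|T_Z|<s$, in a remainder group, or in a discarded group. Hence
\[|T'|\leqslant L\nu+3s|M|+8s(2|M|+|S'|)\leqslant L\nu+\tfrac12|T'|+46s|S'|\]
by \eqref{eq M}. This gives $|T'|\leqslant152s(\nu+|S'|)$.
\end{proof}

We now pass to the sample. Consider the events
\begin{gather}
\|(\Pi_{S\cup T}-\Pi_{S\cap T})\e\|_2^2\leqslant15\sigma^2|S\triangle T|\log p\quad\text{for all }T\subseteq V,\label{eq noise}\\
\tfrac n2\|v\|_\Sigma^2\leqslant\|Xv\|_2^2\leqslant\tfrac{3n}2\|v\|_\Sigma^2\quad\text{for all $v$ with at most $m_0$ nonzero entries}.\label{eq iso}
\end{gather}
There are at most $p^j$ sets $T$ with $|S\triangle T|=j$, and $P(\chi_j^2>2j+3u)\leqslant e^{-u}$ \citep{laurent00}. Conditioning on $X$ and taking $u=4j\log p$, we see that \eqref{eq noise} fails with probability at most $\sum_{j\geqslant1}p^{-3j}\leqslant1/(2p)$. For each $U$, the matrix $X_U(\Sigma_{UU})^{-1/2}$ has independent standard normal entries. Its singular values lie within $\sqrt{|U|}+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ \citep{davidson01}. By a union bound, \eqref{eq iso} fails with probability at most $1/(2p)$ once $n$ is a large enough absolute multiple of $m_0\log p$.

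\begin{lem}\label{lem stable}
There are absolute constants $K_0$ and $C_1$ with the following property. Suppose that \eqref{eq noise} and \eqref{eq iso} hold and $\lam\geqslant K_0\sigma^2\log p$. Let $T$ be $\lam$-stable with $|T|+q+r\leqslant m_0$, and let $b$ be its least squares fit. Put $k=|S\setminus T|$, $\ell=|T\setminus S|$ and $d=\|(I-\Pi_{S\cap T})X(b-\beta)\|_2$. Then
\[\RSS(T)-\RSS(S\cup T)\leqslant34kr\lam,\qquad \ell\leqslant C_1r(k+1),\qquad d^2\leqslant C_1r\lam(k+1).\]
\end{lem}

\begin{proof}
Let $z=y-Xb$. Since $r\geqslant2$, stability gives, for $|Q|\leqslant r$,
\begin{equation}\label{eq gain}
\|\Pi_{T\cup Q}z\|_2^2=\RSS(T)-\RSS(T\cup Q)\leqslant(r+\tfrac12)\lam\leqslant\tfrac54r\lam.
\end{equation}
Define $\gamma$ by $\langle\gamma,v\rangle_\Sigma=z^\t Xv/\sqrt n$ for all $v$. The normal equations give $P_T\gamma=0$. For $|U|\leqslant m_0$, \eqref{eq iso} gives
\[\tfrac23\|P_U\gamma\|_\Sigma^2\leqslant\|\Pi_Uz\|_2^2\leqslant2\|P_U\gamma\|_\Sigma^2.\]
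Apply Lemma~\ref{lem add} to the law given $x_T$, whose projections are $P_{T\cup U}-P_T$. We obtain
\[\|\Pi_{S\cup T}z\|_2^2\leqslant18k\max_{|Q|\leqslant r}\|P_{T\cup Q}\gamma\|_\Sigma^2\leqslant27k\cdot\tfrac54r\lam.\]
This is the first claim. Since $X(b-\beta)=\Pi_{S\cup T}\e-\Pi_{S\cup T}z$, it follows from \eqref{eq noise} that
\begin{equation}\label{eq d}
d^2\leqslant68kr\lam+30\lam(k+\ell)/K_0.
\end{equation}

Next apply Lemma~\ref{lem del} to the law given $x_{S\cap T}$, with $S'=S\setminus T$, $T'=T\setminus S$ and $\Delta$ the restriction of $b-\beta$ to $S\triangle T$. By \eqref{eq iso},
\begin{equation}\label{eq cond}
n\Var\big((b-\beta)^\t x\mid x_{S\cap T}\big)\leqslant2d^2.
\end{equation}
Give each $v_i$ the coordinates on $S\cap T$ that minimize $\|v_i\|_\Sigma$. Then $v_i$ is supported on $T\cup Q_i$, agrees with $b$ on $J_i$, and $\sum_i\|Xv_i\|_2^2\leqslant12d^2$.

The move that adds $Q_i$ and removes $2r$ elements of $J_i$ lowers $|T|$ by at least $r$, and the resulting set contains the support of $b-v_i$. By stability and \eqref{eq gain},
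\[\tfrac34r\lam\leqslant\|z+Xv_i\|_2^2-\|z\|_2^2\leqslant2\sqrt{\tfrac54r\lam}\,\|Xv_i\|_2+\|Xv_i\|_2^2.\]
Hence $\|Xv_i\|_2^2\geqslant r\lam/12$ for every $i$, and $\nu\leqslant144d^2/(r\lam)$. Lemma~\ref{lem del} now gives
\[\ell\leqslant304\cdot144\,d^2/\lam+304r(k+1).\]
Substitute \eqref{eq d}. For $K_0$ large, the coefficient of $\ell$ on the right is at most $1/2$. This proves the bound on $\ell$, and \eqref{eq d} then gives the bound on $d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm pred}]
Let $K\geqslant\max(K_0,30,30C_1)$, $C_2=35+2C_1$ and $m_0=\lceil4C_2rq\rceil+q+r$. For $C$ large, \eqref{eq noise} and \eqref{eq iso} hold together with probability at least $1-1/p$. We work on this event. For every $T$ and every $\lam\geqslant\lam_0$, \eqref{eq noise} gives
\[\RSS(T)\geqslant\RSS(S\cup T)=\RSS(S)-\|(\Pi_{S\cup T}-\Pi_S)\e\|_2^2\geqslant\RSS(S)-\lam|T|/2.\]
Therefore
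\begin{equation}\label{eq lower}
\Phi_\lam(T)\geqslant\RSS(S)+\lam|T|/2.
\end{equation}

We claim that every run of Step 2 starts with $\Phi_\lam(T)\leqslant\RSS(S)+2C_2rq\lam$. This holds for the first run, where $\Phi_\lam(\emptyset)\leqslant\lam$. Suppose it holds for some run. By \eqref{eq lower}, that run makes at most $4C_2rq$ moves and visits only sets of size at most $4C_2rq$. So Lemma~\ref{lem stable} applies to its final set $T$, and gives
\[\Phi_\lam(T)\leqslant\RSS(S)+34qr\lam+(q+2C_1rq)\lam\leqslant\RSS(S)+C_2rq\lam.\]
Since $\Phi_{\lam/2}\leqslant\Phi_\lam$, the claim holds for the next run.

This proves the bounds on $|\hat S|$ and on the number of moves. From any set there are at most $(p+1)^{3r}$ moves to examine. Finally, for $T=\hat S$ we have $\Pi_{S\cap T}X(\hat\beta-\beta)=\Pi_{S\cap T}\e$. Hence
\[\tfrac n2\|\hat\beta-\beta\|_\Sigma^2\leqslant d^2+\|\Pi_S\e\|_2^2\leqslant2C_1rq\lam_0+15\sigma^2q\log p.\qedhere\]
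\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm sel}]
On the same event, apply Lemma~\ref{lem stable} to $T=\hat S$. If $k\geqslant1$, then $\ell\leqslant2C_1rk$, and \eqref{eq cond} gives
\[n\Var(\beta^\t x\mid x_T)\leqslant2d^2\leqslant4C_1rk\lam_0.\]
For $C$ large this contradicts Assumption~\ref{as margin}. So $S\subseteq T$ and $\ell\leqslant C_1r$. Suppose $\ell\geqslant1$, and remove $j=\min(\ell,2r)$ elements of $T\setminus S$. By \eqref{eq noise} and the choice of $K$, the residual sum of squares rises by at most $15\ell\lam_0/K\leqslant j\lam_0/2$. The criterion thus falls by at least $\lam_0/2$, which contradicts stability.
\end{proof}

\subsection*{The obstruction}
We use one theorem from graph minor theory. A separation of $G$ is a pair $(G_1,G_2)$ of edge-disjoint subgraphs with union $G$, and its order is the number of common vertices. A \emph{tangle} of order $\kappa$ designates one side of each separation of order less than $\kappa$ as small, so that no three small sides have union $G$ and no small side contains all vertices. In a minor, the connected set of vertices contracted to a given vertex is its \emph{branch set}.

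\begin{lem}[\citealp{msw17}]\label{lem msw}
For every $k$ there is $\kappa$ with the following property. Suppose $G$ has a tangle of order at least $\kappa$, and $Z$ is a set of $k$ vertices that is not contained in the small side of any separation of order less than $k$. Then $G$ has a $k\times k$ grid minor in which each branch set of the top row contains a vertex of $Z$.
\end{lem}

\begin{lem}\label{lem match}
Let $\ell=4g^3$. A $2\ell\times2\ell$ grid together with a perfect matching of free edges on its top row has $\mL_g$ as a minor.
\end{lem}

\begin{proof}
Regard the matching edges as intervals of the top row. Suppose first that $g$ of them are pairwise disjoint. Divide the columns into $g$ consecutive groups so that, for $i<g$, the $i$th interval starts in group $i$ and ends in group $i+1$. Contract each group within each row. Then all top edges are free, and deleting what is not needed gives $\mL_g$.

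Otherwise fewer than $g$ points meet all the intervals, so $4g^2$ intervals share a point. By the Erd\H os--Szekeres theorem, $2g$ of these, say $[a_i,b_i]$, have $a_1<\cdots<a_{2g}$ and monotone $b_i$. All $b_i$ exceed $a_{2g}$. For $i\leqslant g$, go from $a_{2i-1}$ to $b_{2i-1}$ by the matching edge, then along the top row to $b_{2i}$, and back to $a_{2i}$ by the matching edge. These $g$ paths are disjoint. Keep them and the columns up to $a_{2g}$, and contract each path to its first edge, which is free. We are now in the first case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm obs}]
Let $\ell=4g^3$. Take $\kappa\geqslant4\ell^2$ as in Lemma~\ref{lem msw} for $k=2\ell$. Suppose that $H$ has no $\mL_g$ minor. We prove by induction on $|V|$ that, for every $W\subseteq V$ with $|W|\leqslant3\kappa$, there is a decomposition as in Definition~\ref{def width} with $t=4\kappa$ and $W\subseteq A_{\rm root}$.

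If $|V|\leqslant4\kappa$, one bag suffices. Otherwise enlarge $W$ to have exactly $3\kappa$ vertices. It is enough to find disjoint sets $A\supseteq W$ and $C$ such that
\begin{itemize}
\item[($*$)] $|A|\leqslant4\kappa$, no free edge lies in $C$, and every component $D$ of $G-(A\cup C)$ has $|N(D)|<3\kappa$ and $|N(D)\cap C|\leqslant1$.
\end{itemize}
Indeed, each $D\cup N(D)$ then omits a vertex of $W$. Apply the induction hypothesis to the pattern induced on it, with $N(D)$ in place of $W$, and attach the resulting roots to the bag $A\cup C$. Conditions (i)--(iii) hold for the combined decomposition.

If some set $Y$ with $|Y|<\kappa$ leaves at most $2\kappa$ vertices of $W$ in each component of $G-Y$, then $A=W\cup Y$ and $C=\emptyset$ satisfy ($*$). So assume that, for every $Y$ with $|Y|<\kappa$, some component $\bg(Y)$ of $G-Y$ contains more than $2\kappa$ vertices of $W$. It is unique, and it shrinks as $Y$ grows. Call the sets $\bg(Y)$ \emph{large}. For a separation of order less than $\kappa$ with common vertex set $Y$, declare small the side that does not contain $\bg(Y)$. A small side has fewer than $\kappa$ vertices of $W$, so this is a tangle of order $\kappa$.

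Let $D_1,D_2$ be large with $|N(D_1)|+|N(D_2)|<\kappa$. They intersect, so $D_1\cup D_2$ is large. The set $D_1\wedge D_2=\bg(N(D_1)\cup N(D_2))$ is a component of the subgraph induced on $D_1\cap D_2$. Since $|N(\cdot)|$ is submodular,
\begin{equation}\label{eq sub}
|N(D_1\wedge D_2)|+|N(D_1\cup D_2)|\leqslant|N(D_1)|+|N(D_2)|.
\end{equation}
We use this in the manner of the important separators of \citet{marx06}.

\emph{A maximal family of free edges.} Call $Z$ \emph{linked} if $|N(D)|\geqslant|Z|$ for every large $D$ disjoint from $Z$. By Lemmas~\ref{lem msw} and~\ref{lem match}, the ends of $\ell$ disjoint free edges cannot form a linked set. Starting from the empty set, add disjoint free edges for as long as their set of ends $Z$ remains linked. The process stops with $z=|Z|\leqslant2\ell-2$.

Among the large sets disjoint from $Z$ with at most $z$ neighbours, choose a minimal one, $D_0$. Such sets exist, since $\bg(Z)$ is one. Then $|N(D_0)|=z$, and every large proper subset of $D_0$ has at least $z+1$ neighbours.

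For $w\in N(D_0)$, let $\mathcal D_w$ be the family of large $D\subseteq D_0$ with $|N(D)|\leqslant z+1$ and $w\notin N(D)$. The union of two members is not adjacent to $w$, so it is a proper subset of $D_0$. By \eqref{eq sub}, $\mathcal D_w$ is closed under $\wedge$. If it is nonempty, it therefore has a least member $D_w$. Let $Y$ be the union of $N(D_0)$ and all the sets $N(D_w)$. Then $|Y|\leqslant z(z+2)<\kappa-1$. Put $D^*=\bg(Y)$, which is contained in $D_0$ and in every $D_w$.

\emph{Each free edge in $D^*$ is cut off by one more vertex.} Let $uv$ be a free edge with $u,v\in D^*$. The set $Z\cup\{u,v\}$ is not linked, so some large $D'$ avoids it and has at most $z+1$ neighbours. As $D_0\cup D'$ avoids $Z$, \eqref{eq sub} shows that $D''=D_0\wedge D'$ has at most $z+1$ neighbours. If some $w\in N(D_0)$ were not among them, we would have $u\in D^*\subseteq D_w\subseteq D''\subseteq D'$, a contradiction. Hence $N(D'')\subseteq N(D_0)\cup\{h\}$ for some vertex $h$, and
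\begin{equation}\label{eq cut}
u,v\notin\bg(Y\cup\{h\}).
\end{equation}

\emph{The core.} Write $D^h=\bg(Y\cup\{h\})$, and let
\[C^*=\{v\in D^*:v\in D^h\text{ for all }h\neq v\}.\]
By \eqref{eq cut}, no free edge lies in $C^*$. Let $v\in D^*\setminus C^*$, and choose $h\neq v$ with $v\notin D^h$ and $D^h$ minimal. Then $h\in D^*$.

We claim that $h\in C^*$. Otherwise $h\notin D^{h'}$ for some $h'\neq h$, necessarily in $D^*$, and so $D^{h'}\subseteq D^h$. Since $D^*$ is connected, $h'$ has a neighbour in $D^{h'}$, and thus $h'\in D^h$. Therefore $h'\neq v$ and $D^{h'}$ is a proper subset of $D^h$, contrary to the choice of $h$.

As $C^*\setminus\{h\}\subseteq D^h$, the component of $G-(Y\cup C^*)$ containing $v$ is disjoint from $D^h$ and has no neighbour in $C^*$ other than $h$. Components outside $D^*$ have no neighbour in $C^*$. Thus every component of $G-(Y\cup C^*)$ contains fewer than $\kappa$ vertices of $W$ and has at most one neighbour in $C^*$. The sets $A=W\cup Y$ and $C=C^*\setminus W$ satisfy ($*$). This proves the first assertion, with $t(g)=4\kappa$.

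\emph{The width of the lattice.} Suppose that $\mL_g$ has a decomposition of width $t$, with $g\geqslant2t+2$. Every adhesion has fewer than $g$ vertices. The rows and columns that miss it form a connected set, which lies on one side of it. Direct each edge of the tree towards that side, and let $\alpha$ be a node with no outgoing edge.

Two adjacent columns miss $A_\alpha$. They induce a $2$-connected ladder that contains a free edge, so the ladder is not contained in $C_\alpha$. It therefore meets a branch unit at $\alpha$. It has at most one vertex in the adhesion of that branch, so all its other vertices lie in the unit. But the ladder meets every row, including one that misses the adhesion and lies on the side of $\alpha$. This is a contradiction.
\end{proof}

\subsection*{Universality and the reduction}
We need an elementary limit. Let $\Lambda$ be symmetric and $R$ positive semidefinite. Let the columns of $\Psi$ be a basis of $\ker R$, and suppose that $\Psi^\t\Lambda\Psi$ is positive definite. Block inversion with respect to $\ker R$ and its orthogonal complement shows that $\Lambda+\tau R$ is positive definite for large $\tau$, and that
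\begin{equation}\label{eq limit}
(\Lambda+\tau R)^{-1}\longrightarrow\Psi(\Psi^\t\Lambda\Psi)^{-1}\Psi^\t\qquad(\tau\to\infty).
\end{equation}
Two ingredients below are known. Strong couplings are used to imitate contractions by \citet{cdv98} and \citet{kkmr21}. The link between disjoint paths and boundary determinants is from \citet{curtis98}.

\begin{proof}[Proof of Theorem~\ref{thm univ}]
First let $H=\mL_g$ with $g=m^3$. Fix a positive definite $m\times m$ matrix $\Sigma_0$, and put $M=\Sigma_0^{-1}$.

\emph{The attractive part.} Give nonnegative weights to the edges of the grid. Let $\Theta_0$ be the identity plus the weighted graph Laplacian, and let $\Lambda$ be its Schur complement onto the top row. Let $P$ and $Q$ be subsets of the top row of equal size, with $P$ entirely to the left of $Q$. The determinant of $\Lambda_{PQ}$ is a rational function of the weights.

This function is not identically zero. Join the $i$th vertex of $P$ from the right to the $i$th vertex of $Q$ from the left, by going down to row $i+1$, across, and up. These paths are disjoint. If only their edges have positive weight, then $\Lambda_{PQ}$ has exactly one nonzero entry in each row and column. There are finitely many pairs $P,Q$, so we can fix positive weights for which all the matrices $\Lambda_{PQ}$ are nonsingular.

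\emph{Matching the off-diagonal entries.} Divide the top row into consecutive intervals $I_1,\ldots,I_m$ of length $m^2$, and let $u_j$ be the first vertex of $I_j$. We construct nonzero vectors $\psi_j$, supported on at most $j$ vertices of $I_j\setminus\{u_j\}$, such that
\begin{equation}\label{eq match}
\psi_i^\t\Lambda\psi_j=M_{ij}\qquad(i<j).
\end{equation}
Choose $\psi_1$ arbitrarily. Given $\psi_1,\ldots,\psi_{j-1}$, the union $P$ of their supports has at most $m(m-1)/2$ elements. So the submatrix of $\Lambda$ with rows $P$ and columns $I_j\setminus\{u_j\}$ has full row rank. The $\psi_i$ are nonzero with disjoint supports, so the $j-1$ linear equations \eqref{eq match} for $\psi_j$ are independent. Choose $j$ coordinates on which they remain independent. The solutions supported there form an affine line, which contains a nonzero vector.

Perturb each $\psi_j$ slightly, so that its support is exactly $I_j$ and $\psi_j(u_j)>0$. Let $\Psi=(\psi_1,\ldots,\psi_m)$. Choose a diagonal matrix $D$, supported on $U=\{u_1,\ldots,u_m\}$, such that $M'=\Psi^\t(\Lambda+D)\Psi$ has the same diagonal as $M$. For a small enough perturbation, $M'$ is positive definite and as close to $M$ as we wish.

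\emph{The free edges.} Define $R$ by
\[v^\t Rv=\sum_{j=1}^m\ \sum_{a,\,a+1\in I_j}\Big(\frac{v_a}{\psi_j(a)}-\frac{v_{a+1}}{\psi_j(a+1)}\Big)^2.\]
As a matrix on the top row, $R$ has kernel equal to the range of $\Psi$, and its off-diagonal entries lie on free edges. Extend $D$ and $R$ by zero, and put $\Theta=\Theta_0+D+\tau R$. The block of $\Theta$ below the top row is positive definite, and its Schur complement is $\Lambda+D+\tau R$. By \eqref{eq limit}, $\Theta\in\mK(\mL_g)$ for large $\tau$, and the covariance matrix of the variables $x_{u_j}/\psi_j(u_j)$ tends to $(M')^{-1}$. Positive rescaling of variables preserves $\mK(\mL_g)$. This proves the theorem for the lattice.

\emph{Passing from a minor to the pattern.} It remains to check that the conclusion survives undoing one minor operation. Restoring an edge or making an edge free only enlarges $\mK$. A restored vertex can be made independent of the rest. To undo the contraction of $uv$, take the quadratic form of a precision matrix on the contracted pattern. Assign the square term of the merged vertex to $u$, and each of its cross terms to a corresponding original edge, choosing a free edge if there is one. Then add $\tau(x_u-x_v)^2$, which is allowed whether $uv$ is attractive or free. By \eqref{eq limit}, the new form is positive definite for large $\tau$, and the covariance of the variables other than $x_v$ tends to that of the contracted model.
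\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm dich}]
By Theorem~\ref{thm obs}, the width is unbounded on $\mathcal H$ exactly when $\mathcal H$ contains all the $\mL_g$. Case (a) follows from Theorems~\ref{thm pred} and~\ref{thm sel}.

For the reduction, use Theorem~\ref{thm univ} to choose $\Theta\in\mK(\mL_{m^3})$ such that $\Sigma=\Theta^{-1}$ has two properties: $\Sigma_0\preceq2\Sigma_{UU}$, and the laws of $n$ independent draws from $\mN_m(0,\Sigma_0)$ and from $\mN_m(0,\Sigma_{UU})$ are within $\delta$ in total variation. Place each observed predictor vector on $U$, and draw the other coordinates from the conditional law of $x_{V\setminus U}$ given $x_U$ under $\mN_p(0,\Sigma)$. Leave the responses unchanged. Run the given estimator to obtain $\hat\beta$, and output $P_U\hat\beta$.

If the observed predictors had covariance $\Sigma_{UU}$, the enlarged data would follow the model with precision matrix $\Theta$ and a $q$-sparse vector $\beta$ supported on $U$. So for the actual data, $\|\hat\beta-\beta\|_\Sigma^2\leqslant\rho$ with probability at least $1-2\delta$. On that event,
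\[\|P_U\hat\beta-\beta\|_{\Sigma_0}^2\leqslant2\|P_U(\hat\beta-\beta)\|_\Sigma^2\leqslant2\rho.\]
The conditional sampling and the projection are multiplications by fixed matrices, which take $O(np^2)$ operations.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bickel et al.(2009)]{brt09}
Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37.

\bibitem[Boman et al.(2005)]{boman05}
Boman, E. G., Chen, D., Parekh, O. and Toledo, S. (2005). On factor width and symmetric H-matrices. \emph{Linear Algebra Appl.}, 405.

\bibitem[Colin de Verdi\`ere(1998)]{cdv98}
Colin de Verdi\`ere, Y. (1998). Multiplicities of eigenvalues and tree-width of graphs. \emph{J. Combin. Theory Ser. B}, 74.

\bibitem[Curtis et al.(1998)]{curtis98}
Curtis, E. B., Ingerman, D. and Morrow, J. A. (1998). Circular planar graphs and resistor networks. \emph{Linear Algebra Appl.}, 283.

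\bibitem[Davidson and Szarek(2001)]{davidson01}
Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1.

\bibitem[Guo et al.(2020)]{guo20}
Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

\bibitem[Gupte et al.(2024)]{gupte24}
Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. In \emph{Theory of Cryptography Conference}.

\bibitem[Huang et al.(2011)]{huang11}
Huang, J., Ma, S., Li, H. and Zhang, C.-H. (2011). The sparse Laplacian shrinkage estimator for high-dimensional regression. \emph{Ann. Statist.}, 39.

\bibitem[Jaffke et al.(2023)]{jaffke23}
Jaffke, L., Morelle, L., Sau, I. and Thilikos, D. M. (2023). Dynamic programming on bipartite tree decompositions. In \emph{IPEC}.

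\bibitem[Kelner et al.(2020)]{kkmm20}
Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. In \emph{NeurIPS}. arXiv:1905.01282.

\bibitem[Kelner et al.(2021)]{kkmr21}
Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

\bibitem[Kelner et al.(2023)]{kkmr23}
Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

\bibitem[Kelner et al.(2024)]{kkmr24}
Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

\bibitem[Laurent and Massart(2000)]{laurent00}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28.

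\bibitem[Li and Li(2008)]{li08}
Li, C. and Li, H. (2008). Network-constrained regularization and variable selection for analysis of genomic data. \emph{Bioinformatics}, 24.

\bibitem[Marx(2006)]{marx06}
Marx, D. (2006). Parameterized graph separation problems. \emph{Theoret. Comput. Sci.}, 351.

\bibitem[Marx et al.(2017)]{msw17}
Marx, D., Seymour, P. and Wollan, P. (2017). Rooted grid minors. \emph{J. Combin. Theory Ser. B}, 122.

\bibitem[Mustafa and Ray(2010)]{mustafa10}
Mustafa, N. H. and Ray, S. (2010). Improved results on geometric hitting set problems. \emph{Discrete Comput. Geom.}, 44.

\bibitem[Tibshirani(1996)]{tib96}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. Ser. B}, 58.

\bibitem[Verzelen(2012)]{verzelen12}
Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.}, 6.

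\bibitem[Yang et al.(2019)]{yang19}
Yang, Y., Xia, S. and Yang, H. (2019). Sparse Laplacian shrinkage with the graphical Lasso estimator for regression problems. arXiv:1904.04664.

\bibitem[Zhang(2011)]{zhang11}
Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory}, 57.

\end{thebibliography}
\end{document}
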